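\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\ud}{\,\mathrm{d}}

\title[A short proof for refraction--reflection strategies]{A short proof of the
optimality of refraction--reflection strategies in the dual model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the dividend problem for a spectrally positive L\'evy process that is not a
subordinator, with a bounded dividend rate and compulsory capital injection at a unit
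cost greater than one. P\'erez and Yamazaki showed that a refraction--reflection
strategy is optimal, and expressed its threshold and value through a scale function.
We give a short proof of this theorem under the same hypotheses. A single Laplace
inversion of the Kella--Whitt identity yields the exact loss caused by an arbitrary
dividend rate. The loss is visibly nonnegative, and it vanishes for the
refraction--reflection strategy. The proof uses no exit identity, no verification
lemma and no derivative of a scale function.

\medskip
\noindent\textbf{Key words:} dual model; bounded dividend rate; capital injection;
Kella--Whitt martingale; scale functions.
\end{abstract}

\maketitle

\section{Introduction}

In the dual model, a firm pays its expenses continuously and receives its gains in
jumps, so that its surplus is a spectrally positive L\'evy process. The dividend problem
for such a firm was studied by Avanzi et al.\ \cite{AGS} for compound Poisson gains,
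and by Bayraktar et al.\ \cite{BKY} in general. If ruin must be averted by injecting
capital, the best policy keeps the surplus between two reflecting barriers
\cite{ASW,BKY}. If there are no injections and the dividend rate is capped, Yin et al.\
\cite{YWZ} showed that one should pay at the cap above a threshold, which produces a
refracted process in the sense of Kyprianou and Loeffen \cite{KL}.

P\'erez and Yamazaki \cite[Theorem 4.1]{PY} solved the problem with both features. The
optimal policy is a \emph{refraction--reflection strategy}: pay at the cap above an
explicit level $b^*$, pay nothing below it, and inject only what is needed at zero.
Their proof first computes the resolvent and the injection costs of the controlled
process, for paths of bounded variation and then in general by approximation. It selects
$b^*$ by smooth fit, applies the generator to the candidate value function, and ends with
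a verification lemma. The same scheme serves for the spectrally negative model
\cite{PYY} and for multi-refraction strategies \cite{CPY}. A second proof of optimality
is due to Noba \cite{N}, whose result also covers a large class of processes with
two-sided jumps. He differentiates the candidate value by comparing paths with nearby
starting points, and then also uses a verification lemma.

The purpose of this note is to prove the theorem of \cite{PY}, including the formulas for
the threshold and the value, without these steps. The argument has two parts.
\begin{enumerate}
\item For an \emph{arbitrary} dividend rate, with surplus $V$ reflected at zero, the
product rule applied to $e^{-qt-\theta V_t}$ gives one linear identity for each
$\theta>0$ (Lemma \ref{lem:KW}).
\item We invert this identity in $\theta$ against a suitable kernel, and add the
identity at one particular value of $\theta$. The sum says that the payoff equals the
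claimed value minus the integral of a nonnegative process; see \eqref{eq:loss}. That
process is zero under the refraction--reflection strategy at $b^*$.
\end{enumerate}
The upper bound and its attainment thus come from the same formula. Stochastic calculus
is applied only to exponentials, so no smoothness question arises, and bounded and
unbounded variation are treated together. From the theory of scale functions we use only
their existence. Unlike the method of \cite{N}, this one relies on the absence of
negative jumps.

The ingredients have a history. The identity in (1) is a discounted form of the
martingale of Kella and Whitt \cite{KW}. That martingale is a standard tool for finding
stationary laws of L\'evy-driven queues under a given threshold rule; see Bekker et al.\
\cite{BBK,BBR}. Bounding the payoffs of all controls through linear identities for their
occupation measures is the principle of the linear programming approach to control; see,
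for example, Helmes et al.\ \cite{HSZ}. The candidate threshold and value are those of
\cite{PY}. The contribution here is step (2), which we have not found in the literature.

Section \ref{sec:prelim} fixes the notation, Section \ref{sec:rr} gives step (1), and
Section \ref{sec:div} gives step (2). The statement of the theorem presupposes that the
refracted--reflected process exists, a fact which \cite{PY} derives from \cite{KL}. To
be self-contained, we prove it in Appendix \ref{app:exist}. Appendix \ref{app:res},
which is not needed for the dividend problem, obtains the other theorem of \cite{PY},
the resolvent formula, from the same identity.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spectrally positive L\'evy processes}
Let $Y$ be a L\'evy process that has no negative jumps and is not a subordinator. We use
its augmented natural filtration, and write $\p_x$ and $\E_x$ when $Y_0=x$. Throughout,
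$x\ge0$. No moment condition is imposed. The Laplace exponent
\[
\psi(\theta):=\log \E_0\big[e^{-\theta Y_1}\big],\qquad \theta\ge0,
\]
is finite, continuous and convex, with $\psi(0)=0$ and $\psi(\infty)=\infty$. Fix a
discount rate $q>0$ and a maximal dividend rate $\delta>0$. There are unique numbers
$0<\Phi<\varphi$ with
\begin{equation}\label{eq:roots}
\psi(\Phi)+\delta\Phi=q,\qquad \psi(\varphi)=q .
\end{equation}

\subsection{The scale function}
Write $\widehat g(\theta):=\int_0^\infty e^{-\theta y}g(y)\ud y$. By
\cite[Theorem 8.1]{K}, there is a function $\W=\W^{(q)}:\R\to[0,\infty)$, zero on
$(-\infty,0)$ and continuous and nondecreasing on $[0,\infty)$, such that
\begin{equation}\label{eq:W}
\widehat{\W}(\theta)=\frac1{\psi(\theta)-q},\qquad\theta>\varphi .
\end{equation}
It is the $q$-scale function of $-Y$. We shall also use the shift rule: if $g$ vanishes
on $(-\infty,0)$ and $y\ge0$, then $g(\cdot-y)$ has transform
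$e^{-\theta y}\widehat g(\theta)$.

\section{Reflected and refracted--reflected processes}\label{sec:rr}

A \emph{rate} is a progressively measurable process $\ell$ with values in $[0,\delta]$.
With a rate we associate
\begin{equation}\label{eq:LRV}
L_t:=\int_0^t\ell_s\ud s,\qquad R_t:=\sup_{s\le t}\,(L_s-Y_s)^+,\qquad
V_t:=Y_t-L_t+R_t\ge0 .
\end{equation}
Since $L-Y$ starts at $-x\le0$ and has no upward jumps, $R$ is continuous and $R_0=0$.
As usual for reflection at zero, the measure $\mathrm dR$ is carried by $\{t:V_t=0\}$.

\begin{proposition}\label{prop:exist}
For each $b>0$ there is a rate, unique up to indistinguishability, such that
$\ell_t=\delta1_{\{V_t>b\}}$ for all $t\ge0$.
\end{proposition}

This known fact is proved in Appendix \ref{app:exist}. The corresponding $V$ is the
\emph{refracted--reflected process} of \cite{PY}, and $\pi^b:=(L,R)$ is the
\emph{refraction--reflection strategy} at level $b$.

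For any rate, and any bounded measurable process $F$, put
\[
\rho:=\E_x\int_0^\infty e^{-qt}\ud R_t,\qquad
\langle F\rangle:=\E_x\int_0^\infty e^{-qt}F_t\ud t .
\]

\begin{lemma}[Kella--Whitt identity]\label{lem:KW}
For every rate, $\rho$ is finite and
\begin{equation}\label{eq:KW}
\theta\rho=e^{-\theta x}+\big\langle(\psi(\theta)-q+\theta\ell)\,e^{-\theta V}\big\rangle,
\qquad\theta>0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $e^{-qt-\theta V_t}=M_tA_t$, where
\[
M_t:=e^{-\theta Y_t-\psi(\theta)t},\qquad
A_t:=e^{(\psi(\theta)-q)t+\theta L_t-\theta R_t}.
\]
The martingale $M$ is square integrable on bounded time intervals, because
$\psi(2\theta)<\infty$. The process $A$ is continuous, of finite variation, and bounded
by a constant on each bounded time interval. Hence $\int_0^tA_s\ud M_s$ has mean zero.
The product rule, together with $V=0$ $\mathrm dR$-a.e., gives
\begin{equation}\label{eq:KWt}
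\E_x\big[e^{-qt-\theta V_t}\big]+\theta\,\E_x\int_0^te^{-qs}\ud R_s
=e^{-\theta x}+\E_x\int_0^te^{-qs}(\psi(\theta)-q+\theta\ell_s)e^{-\theta V_s}\ud s .
\end{equation}
Let $t\to\infty$. The first term is at most $e^{-qt}$, the second converges
monotonically, and the right side has a finite limit by dominated convergence.
\end{proof}

\section{The dividend problem with capital injection}\label{sec:div}

An \emph{admissible strategy} $\pi=(L^\pi,R^\pi)$ consists of dividends
$L^\pi_t=\int_0^t\ell^\pi_s\ud s$, where $\ell^\pi$ is a rate, and of injections $R^\pi$.
The latter form an adapted, nondecreasing, right-continuous process with $R^\pi_{0-}=0$
and $Y-L^\pi+R^\pi\ge0$. One unit of injected capital costs $\beta>1$. The payoff and the
value function are
\[
v_\pi(x):=\E_x\Big(\int_0^\infty e^{-qt}\ell^\pi_t\ud t
-\beta\int_{[0,\infty)}e^{-qt}\ud R^\pi_t\Big)\in[-\infty,\delta/q],
\qquad v(x):=\sup_\pi v_\pi(x).
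\]

\subsection{Candidate threshold and value}
For $y\in\R$, define
\[
j(y):=(e^{\Phi y}-1)^+,\qquad k(y):=\delta\int_0^{y}j(y-z)\W(z)\ud z .
\]
Then $k$ vanishes on $(-\infty,0]$, and has the continuous nonnegative derivative
$k'(y)=\delta\Phi\int_0^ye^{\Phi(y-z)}\W(z)\ud z$. By \eqref{eq:W} and
$\Phi<\varphi$,
\begin{equation}\label{eq:khat}
(\psi(\theta)-q)\,\widehat k(\theta)=\delta\,\widehat j(\theta),\qquad
\theta\,\widehat k(\theta)=\widehat{k'}(\theta),\qquad\theta>\varphi,
\end{equation}
and these transforms are finite. The function
\[
h(y):=e^{\Phi y}+k'(y)=e^{\Phi y}\Big(1+\delta\Phi\int_0^ye^{-\Phi z}\W(z)\ud z\Big)
\]
is continuous and strictly increasing on $\R$, with $h(0)=1$ and $h(\infty)=\infty$. So
there is a unique $b^*>0$ such that
\begin{equation}\label{eq:bstar}
h(b^*)=\beta .
\end{equation}
Set
\begin{equation}\label{eq:w}
w(x):=\frac\delta q-\frac{e^{\Phi(b^*-x)}}{\Phi}-k(b^*-x).
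\end{equation}
These are the threshold and the value in \cite[Section 4.1]{PY}. Indeed, $b^*$ is
defined there as the root of $e^{-\Phi b}(h(b)-\beta)$, and with
$\mathbb Z(y):=1+q\int_0^y\W(z)\ud z$ formula \eqref{eq:w} reads
\[
w(x)=\frac\delta q\,\mathbb Z(b^*-x)-\frac{e^{-\Phi(x-b^*)}}{\Phi}
-\delta\int_x^{b^*}e^{-\Phi(u-b^*)}\W(u-x)\ud u .
\]

\subsection{Optimality}

\begin{theorem}[P\'erez and Yamazaki]\label{thm:main}
Let $Y$ be a spectrally positive L\'evy process that is not a subordinator, and let
$q>0$, $\delta>0$ and $\beta>1$. Then $\pi^{b^*}$ is optimal, and
$v(x)=v_{\pi^{b^*}}(x)=w(x)$ for every $x\ge0$.
\end{theorem}

\begin{proof}
(i) \emph{Reduction to minimal injections.} Let $\pi$ be admissible, and define $L,R,V$
by \eqref{eq:LRV} from $\ell:=\ell^\pi$. For $s\le t$ we have
$R^\pi_t\ge R^\pi_s\ge(L_s-Y_s)^+$, so $R^\pi\ge R$. Also
$\int_{[0,\infty)}e^{-qt}\ud R^\pi_t=q\int_0^\infty e^{-qt}R^\pi_t\ud t$, and likewise
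for $R$. Therefore
\begin{equation}\label{eq:red}
v_\pi(x)\le\langle\ell\rangle-\beta\rho,\qquad\text{with equality if }R^\pi=R .
\end{equation}

(ii) \emph{Two consequences of Lemma \ref{lem:KW}.} We claim that, for every $b\ge0$,
\begin{align}
\rho\,k'(b)&=k(b-x)+\big\langle \ell\,k'(b-V)+\delta\,j(b-V)\big\rangle,\label{eq:one}\\
\rho\,e^{\Phi b}&=\frac{e^{\Phi(b-x)}}{\Phi}
+\big\langle(\ell-\delta)\,e^{\Phi(b-V)}\big\rangle.\label{eq:two}
\end{align}
All terms in \eqref{eq:one} are nonnegative. By Tonelli's theorem, the shift rule and
\eqref{eq:khat}, the Laplace transforms in $b$ of its two sides, at any
$\theta>\varphi$, are the two sides of \eqref{eq:KW} multiplied by $\widehat k(\theta)$.
Both sides of \eqref{eq:one} are continuous in $b$, by dominated convergence and
$V\ge0$. Uniqueness of Laplace transforms now gives \eqref{eq:one}. Identity
\eqref{eq:two} is \eqref{eq:KW} at $\theta=\Phi$, multiplied by $e^{\Phi b}/\Phi$, since
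$\psi(\Phi)-q=-\delta\Phi$.

(iii) \emph{Conclusion.} Add \eqref{eq:one} and \eqref{eq:two} at $b=b^*$, and write
$H_t:=h(b^*-V_t)$. Observe that $j(y)-e^{\Phi y}=(1-h(y))^+-1$: both sides equal $-1$
for $y\ge0$, and $-e^{\Phi y}$ for $y<0$. With \eqref{eq:bstar}, \eqref{eq:w} and
$\langle1\rangle=1/q$, the sum becomes
\[
\beta\rho=-w(x)+\big\langle\ell H+\delta(1-H)^+\big\rangle ,
\]
or equivalently
\begin{equation}\label{eq:loss}
\langle\ell\rangle-\beta\rho
=w(x)-\big\langle(\delta-\ell)(1-H)^++\ell\,(H-1)^+\big\rangle .
\end{equation}
The last integrand is nonnegative because $0\le\ell\le\delta$. Hence
$v_\pi(x)\le w(x)$ by \eqref{eq:red}.

For $\pi=\pi^{b^*}$ we have $R^\pi=R$. Moreover, $\ell=\delta$ and $H<1$ on
$\{V>b^*\}$, while $\ell=0$ and $H\ge1$ on $\{V\le b^*\}$. The integrand therefore
vanishes, and $v_{\pi^{b^*}}(x)=w(x)$.
\end{proof}

\begin{remark}
Since $H_t=w'(V_t)$, formula \eqref{eq:loss} prices the two possible mistakes. One is to
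retain a unit of surplus that is worth less than $1$ inside the firm. The other is to pay
out a unit that is worth more than $1$.
\end{remark}

\appendix

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}

We use the standard Lipschitz approximation of a monotone drift; monotonicity is also the
source of uniqueness in \cite{KL}. Lemma \ref{lem:KW}, whose proof did not use the
proposition, controls the time spent near the discontinuity.

(i) Take any rate, and let $\overline\W(u):=\int_0^u\W(z)\ud z$. Divide \eqref{eq:KW} by
$\theta(\psi(\theta)-q)$ and invert. As both sides below are right-continuous in $u$, we
get
\[
\rho\,\W(u)=\overline\W(u-x)+\langle1_{\{V\le u\}}\rangle+\langle\ell\,\W(u-V)\rangle,
\qquad u\ge0 .
\]
Each term on the right is nondecreasing in $u$, and \eqref{eq:KW} at $\theta=\Phi$ gives
$\rho\le1/\Phi$. Consequently
\begin{equation}\label{eq:occ}
\langle1_{\{|V-b|<\varepsilon\}}\rangle\le
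\frac{\W(b+\varepsilon)-\W(b-\varepsilon)}{\Phi},\qquad0<\varepsilon<b .
\end{equation}

(ii) Let $g_n(y):=\delta\min\{1,n(y-b)^+\}$. The map $L\mapsto V$ in \eqref{eq:LRV} is
$2$-Lipschitz for the supremum norm on each $[0,t]$. Picard iteration therefore gives a
rate $\ell^n$ whose processes $L^n,R^n,V^n$ satisfy $\ell^n=g_n(V^n)$. For $m\ge n$, the
difference $D:=V^n-V^m$ is continuous, has finite variation and starts at $0$. We have
$D\le0$ $\mathrm dR^n$-a.e.\ and $D\ge0$ $\mathrm dR^m$-a.e., so
\begin{equation}\label{eq:mono}
\tfrac12D_t^2\le-\int_0^tD_s\big(g_n(V^n_s)-g_m(V^m_s)\big)\ud s\le\frac{\delta t}n .
\end{equation}
For the second inequality, note that $g_n$ and $g_m$ both equal $0$ on $(-\infty,b]$ and
$\delta$ on $[b+1/n,\infty)$, so the integrand is nonnegative whenever $|D_s|\ge1/n$.

Thus $V^n$ converges locally uniformly to an adapted c\`adl\`ag process $V$. By Fatou's
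lemma and \eqref{eq:occ} applied to $V^n$, the number $\langle1_{\{V=b\}}\rangle$ is at
most the right side of \eqref{eq:occ}. Letting $\varepsilon\downarrow0$ shows that it is
zero. Hence, almost surely, $\ell^n_t\to\ell_t:=\delta1_{\{V_t>b\}}$ for a.e.\ $t$.
Passing to the limit in \eqref{eq:LRV} shows that $V$ is the process associated with
$\ell$.

For two solutions, the first inequality of \eqref{eq:mono} holds with the nondecreasing
function $\delta1_{(b,\infty)}$ in place of both $g_n$ and $g_m$. It gives $D=0$. \qed

\section{The resolvent}\label{app:res}

In this appendix $q\ge0$ is allowed and, as in \cite{PY}, the paths of $Y$ are not
monotone. For $q=0$, the scale function is still defined by \eqref{eq:W}, for large
$\theta$. Let $W$ be the scale function obtained by replacing $\psi(\theta)$ with
$\psi(\theta)+\delta\theta$, and let $\overline W(u):=\int_0^uW(z)\ud z$. We use the
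following standard facts; see \cite{K}, especially Chapter 8. The function $W$ is locally
Lipschitz on $(0,\infty)$, and has a right derivative $W'_+>0$ there. If $W(0)>0$, then
$Y$ has bounded variation, and $(Y_t-Y_0)/t$ tends a.s.\ to a negative constant as
$t\downarrow0$.

Fix $0<b<a$ and $0\le x\le a$. Let $V$ be the refracted--reflected process at level $b$,
and let $T:=\inf\{t>0:V_t>a\}$. Write $\W(\mathrm dy)$ for the Stieltjes measure of $\W$,
including its mass $\W(0)$ at zero. For $u>b$, put
\begin{align*}
m(u)&:=W'_+(u)+\delta\int_{[0,b]}W'_+(u-y)\,\W(\mathrm dy),\\
n(u)&:=W(u-x)+\delta\int_0^bW'_+(u-y)\W(y-x)\ud y .
\end{align*}
In the notation of \cite{PY}, these are $r^{(q)\prime}_+(u;u)$ and $r^{(q)}(u-x;u)$.

\begin{theorem}[{\cite[Theorem 3.1]{PY}}]
The measure $\mu(B):=\E_x\int_0^Te^{-qt}1_{\{V_t\in B\}}\ud t$ is given by
\[
\mu(\mathrm du)=
\begin{cases}
c\,\W(\mathrm du)-\W(u-x)\ud u&\text{on }[0,b],\\
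\big(c\,m(u)-n(u)\big)\ud u&\text{on }(b,a],
\end{cases}
\qquad\text{where } c=\frac{n(a)}{m(a)} .
\]
\end{theorem}

\begin{proof}
We have $V_{i+1}\ge Y_{i+1}-Y_i-\delta$ for $i=0,1,\dots$. These lower bounds are
i.i.d.\ and exceed $a$ with positive probability, so $\E_xT<\infty$. Define
$c:=\E_x\int_0^Te^{-qt}\ud R_t$ and $\kappa(B):=\E_x[e^{-qT};V_T\in B]$. The measure
$\kappa$ is carried by $[a,\infty)$, and $\mu$ by $[0,a]$. By optional stopping,
\eqref{eq:KWt} holds with $t\wedge T$ in place of $t$. Letting $t\to\infty$ shows that
$c<\infty$ and
\[
\theta c+\int e^{-\theta y}\kappa(\mathrm dy)=e^{-\theta x}
+\int\big(\psi(\theta)-q+\delta\theta1_{\{y>b\}}\big)e^{-\theta y}\mu(\mathrm dy).
\]
Divide by $\theta(\psi(\theta)-q)$ and invert. For $u\le b$ this gives
$\mu[0,u]=c\,\W(u)-\overline\W(u-x)$, which is the formula on $[0,b]$. Dividing by
$\theta(\psi(\theta)+\delta\theta-q)$ instead gives, for all $u\ge0$,
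\[
\mu[0,u]=c\,W(u)-\overline W(u-x)+\delta\int_{[0,b]}W(u-y)\mu(\mathrm dy)
+\int\overline W(u-y)\kappa(\mathrm dy).
\]
This function is locally Lipschitz on $(b,\infty)$. By dominated convergence and the
formula on $[0,b]$, its right derivative at $u\in(b,a]$ is
$c\,m(u)-n(u)+W(0)\kappa(\{u\})$.

The last term is zero. This is clear unless $u=a$ and $W(0)>0$. In that case the strong
Markov property gives $Y_{T+t}<Y_T$ for all small $t>0$. On $\{V_T=a\}$ the process $R$
is constant just after $T$, so $V$ would stay below $a$ there, contrary to the definition
of $T$. Thus $\kappa(\{a\})=0$, and the formula on $(b,a]$ follows. Finally, $\mu[0,u]$
is constant for $u\ge a$, so $c\,m(a)-n(a)=0$.
\end{proof}

\end{document}
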